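# Single Item Convex Hulls Give a Constant Factor for Production Planning with a Common Changeover Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discrete production planning for many products on one machine, and the relaxation obtained by adding all valid inequalities for each single product. We prove that any solution of this relaxation can be rounded in polynomial time to a feasible schedule. The rounding does not increase the total production, setup and holding cost, and it multiplies the number of changeovers by at most a (large) absolute constant. With nonnegative costs and a changeover cost common to all products and periods, the relaxation therefore has a constant integrality gap and the problem has a constant factor approximation algorithm. The gap is unbounded if changeover costs depend on the product. Unless P = NP, the general model has no constant factor algorithm if they depend on either the product or the period.

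---

A machine that serves several products must be retooled whenever it moves from one product to the next. Long runs save changeovers, but they force the other products to be made early and stored. The standard way to bound the cost of such a plan is to describe each product's schedules as tightly as possible, and to link the products only by the requirement that they share the machine. Cutting planes, reformulations, Lagrangean relaxation and column generation have all been used for this purpose (Karmarkar and Schrage 1985, Magnanti and Vachani 1990, Fleischmann 1990, Van Hoesel and Kolen 1994, Vanderbeck 1998).

Magnanti and Sastry (1995) found a large class of single item facets. A subset of their inequalities closed the gap completely on their four item test problems, in which all products and periods had the same changeover cost. They ended by proposing a study of multi-item facets. This raises a basic question: how much can single item inequalities miss, and so how much could multi-item facets gain?

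We answer this question up to a constant factor. Suppose the changeover cost is common and the other costs are arbitrary and nonnegative. Then all multi-item inequalities together raise the bound from the single item convex hulls by at most an absolute constant factor, for any demands, any horizon and any number of products. The loss is confined to the changeovers: the fractional production and setup levels are exactly an average of feasible schedules, each with proportionally few changeovers. With product dependent changeover costs, the gap can grow as the square root of the horizon even for two products.

To our knowledge, neither a constant gap nor a constant factor algorithm was known for this model, or for the discrete lot sizing problem (DLSP) with a common start up cost that it contains. The closest bounds are for models in which many products may be made in one period. There Manne (1958) observed that a basic solution has no more fractional products than there are capacity constraints, and Bitran and Matsuo (1986) derived error bounds for his formulation. We also use basic solutions, but Manne's count says nothing here, since our model has at least as many periods as products. Levi, Lodi and Sviridenko (2008) and Li (2017) obtained constant factors when all items share a capacitated order. Their models have no changeovers between products.

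One step of our proof is related to fair division. It uses the theorem of Stromquist and Woodall (1985), which Segal-Halevi (2019) applied to dividing an interval among agents with unequal entitlements. Crew, Narayanan and Spirkl (2020) showed that a linear number of cuts gives every agent at least its entitlement, and our count of subproblems resembles theirs. We need exact amounts and must also control a cost. To do so we alternate between refining a partition and passing to a sparse solution, an idea that Alon and Graur (2021) used for necklace splitting.

## 1. Problem Formulation

There are $P$ products and $T$ periods. Product $p$ has demand $d_{pt}\in\{0,1\}$ in period $t$, and positive total demand. We write $(a,b]$ for the periods $a+1,\dots,b$. For a set $A$ of periods, $1_A$ is its indicator vector and $x(A)=\sum_{t\in A}x_t$.

The 0-1 variables $w_{pt}$, $y_{pt}$ and $z_{pt}$ indicate production, setup and changeover, with $y_{p0}=0$. The **stock** is $s_{pt}=w_p(0,t]-d_p(0,t]$. The changeover cost scheduling problem is

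$$\textbf{(CSP)}\qquad \text{Minimize } \sum_{p,t}\,(g_{pt}w_{pt}+f_{pt}y_{pt}+h_{pt}s_{pt})+\sum_{p,t}F_{pt}z_{pt}$$

subject to

$$s_{pt}\ge 0,\qquad s_{pT}=0\qquad\text{for all }p,t,\tag{1}$$

$$w_{pt}\le y_{pt}\qquad\text{for all }p,t,\tag{2}$$

$$z_{pt}\ge y_{pt}-y_{p,t-1}\qquad\text{for all }p,t,\tag{3}$$

$$\sum_p y_{pt}\le 1\qquad\text{for all }t.\tag{4}$$

This is the model of Magnanti and Sastry with the holding cost written out. We call the first sum the **operating cost**, and a feasible 0-1 solution a **schedule**.

Let $X_p$ be the set of 0-1 vectors $(w_p,y_p,z_p)$ that satisfy (1)–(3). The **single item relaxation** is

$$R=\{(w,y,z):\ (w_p,y_p,z_p)\in\operatorname{conv}X_p\text{ for all }p,\text{ and (4) holds}\}.$$

The members of $X_p$ are the paths in an acyclic network whose $O(T^2)$ nodes record the period, the cumulative production and the setup state. Hence $R$ is the projection of a linear program of polynomial size, as in Eppen and Martin (1987). Let $v(R)$ and $v(IP)$ denote the optimal values over $R$ and over all schedules.

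**Theorem 1.** *Let $c=170{,}000$. Let $(w,y,z)\in R$ and $Z=\sum_{p,t}z_{pt}$. For any coefficients $g,f,h$, of any sign, some schedule has at most $cZ$ changeovers and operating cost at most that of $(w,y)$. For rational data, it can be found in polynomial time.*

*Consequently, $(w,y)$ is a convex combination of the production and setup vectors of schedules that each have at most $cZ$ changeovers.*

The last statement follows from the first, since no linear function can separate $(w,y)$ from these schedules. We have not tried to make $c$ small.

**Corollary 1.** *Suppose $g,f,h\ge0$ and $F\le F_{pt}\le\rho F$ for all $p,t$, where $F\ge 0$ and $\rho\ge1$. If $R$ is nonempty, we can find in polynomial time a schedule of cost at most $c\rho\,v(R)$. In particular, $v(IP)\le c\,v(R)$ when the changeover cost is common.*

**Proof.** Apply Theorem 1 to an optimal point of $R$. Its operating cost is nonnegative and does not increase. The new changeover cost is at most $\rho F\cdot cZ\le c\rho\sum F_{pt}z_{pt}$. ∎

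Both results also hold for the DLSP, which imposes $w=y$. We start from a point of $R$ with $w=y$ and add a large multiple of $\sum(y_{pt}-w_{pt})$ to the operating cost.

The proof of Theorem 1 has three steps. Section 2 produces a fractional plan whose setup levels change only $O(Z)$ times. Section 3 divides the machine time so that only $O(Z)$ periods remain fractional. Section 4 rounds those periods with a network flow.

## 2. Reducing the Number of Breakpoints

The following example shows what the convex hulls contribute.

**Example.** Let $T$ be even, and let two products each have a demand in every even period. The ordinary linear relaxation allows $w_{pt}=y_{pt}=1/2$ with $Z=1$. This solution has no stock at the end of an even period. Any schedule with that property needs at least $T/2$ changeovers, so Theorem 1 fails for the ordinary relaxation.

In $R$, suppose a product has setup level $\theta$ throughout an interval and no changeovers inside it. Then a fraction $1-\theta$ of its schedules are off for the whole interval. Its stock must therefore cover a fraction $1-\theta$ of the remaining demand in the interval.

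We will arrange for this stock condition to hold on only $O(Z)$ intervals in total. The difficulty is that a point of $R$ may change its setup levels by a tiny amount in every period.

We use two facts about a submodular function $\phi$ with $\phi(\emptyset)=0$ (Edmonds 1970; Schrijver 2003, Chapter 44).

**S1.** If $\lambda_k\ge0$ and $\sum_k\lambda_k1_{A_k}=\alpha1_B$, then $\sum_k\lambda_k\phi(A_k)\ge\alpha\phi(B)$. Indeed, the greedy algorithm gives a vector $x$ with $x(B)=\phi(B)$ and $x(A)\le\phi(A)$ for all $A\subseteq B$. In particular, $\phi$ is subadditive on disjoint sets.

**S2.** For nondecreasing $\phi$, let $Q(\phi)=\{x\ge0: x(A)\le\phi(A)\text{ for all }A\}$. For two such functions, $Q(\phi_1+\phi_2)=Q(\phi_1)+Q(\phi_2)$.

### 2.1 Phases and Layouts

By flow decomposition, $(w_p,y_p,z_p)$ is the mean of a distribution on polynomially many members of $X_p$. Let $W_p\subseteq Y_p$ be the resulting random sets of production and setup periods. A **run** of a set is a maximal interval in it. The expected number of runs of $Y_p$ lies between $1$ and $\sum_t z_{pt}$. In particular, $1\le P\le Z$.

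We give idle time the label $0$. Set $y_{0t}=1-\sum_{p\ge1}y_{pt}$ and $Y_0=\{t:y_{0t}>\xi\}$, with $\xi$ uniform on $[0,1]$. For $t<T$, let

$$\sigma_t=\sum_{p=0}^P\Pr\big(Y_p\text{ contains exactly one of }t,\,t+1\big).$$

The term for $p=0$ equals $|y_{0,t+1}-y_{0t}|$, which is at most the sum of the other terms. Thus $\sum_t\sigma_t\le4Z$.

Working from left to right, partition the horizon into maximal intervals $J$ satisfying

$$\sum_{t:\ t,\,t+1\in J}\sigma_t\le\tfrac13.\tag{5}$$

We call these intervals **phases**. Every phase but the last has $\sum_{t\in J}\sigma_t>1/3$. The number $N$ of phases is therefore at most $12Z+1\le13Z$.

A **layout** of a phase $J$ is a triple $(q,I,p)$, where $p,q\in\{0,\dots,P\}$ and $I\subseteq J$ is a possibly empty interval. It has two **pieces**: the inner piece $I$, labelled $p$, and the outer piece $J\setminus I$, labelled $q$. The two pieces count separately even if $p=q$. When we assign weights to layouts, each piece inherits the weight of its layout.

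**Lemma 1.** *For each phase $J$, we can compute nonnegative weights on its layouts, with sum one, that have the following property. For each product $p\ge1$, its pieces $A_k$ and their weights $\lambda_k$ satisfy:*

*(a) $\sum_k\lambda_k1_{A_k}=y_p$ on $J$;*

*(b) $\sum_k\lambda_k\le1$;*

*(c) $\sum_k\lambda_k\phi(A_k)\ge E\,\phi(Y_p\cap J)$ for every submodular $\phi$ with $\phi(\emptyset)=0$.*

**Proof.** Let $\alpha_p=\Pr(Y_p\supseteq J)$ for $p=0,\dots,P$.

*Case 1: $\alpha_p\le1/3$ for all $p\ge1$.* For a nonempty interval $I\subsetneq J$, let $x_{pI}$ be the probability that $I$ is a run of $Y_p\cap J$. Each such run begins or ends with a switch inside $J$. So (5) gives $\mu:=\sum_{p\ge 0}\sum_I x_{pI}\le1/3$.

Let $\alpha=\sum_{p\ge0}\alpha_p$. These proper runs cover each period of $J$ with total weight exactly $1-\alpha$. Hence $\alpha\ge1-\mu\ge2/3$.

Give layout $(q,I,p)$ the weight $(\alpha_q/\alpha)x_{pI}$, and layout $(q,\emptyset,0)$ the weight $(\alpha_q/\alpha)(1-\mu)$. The weights sum to one. The inner pieces of $p$ are its proper runs, with their original probabilities. Its outer pieces have total weight $\alpha_p/\alpha\le1/2$. They cover each period of $J$ with weight

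$$(\alpha_p/\alpha)\big(1-(1-\alpha)\big)=\alpha_p .$$

This proves (a), and (b) holds because $1/2+1/3\le1$. By S1, the outer pieces contribute at least $\alpha_p\phi(J)$ to the left side of (c). By subadditivity, $\alpha_p\phi(J)+\sum_Ix_{pI}\phi(I)\ge E\,\phi(Y_p\cap J)$. This proves (c).

*Case 2: $\alpha_q>1/3$ for some $q\ge1$.* Fix such a product $q$. Let $\mathcal G$ consist of the possible runs of $J\setminus Y_q$. Let $\mathcal H$ consist of the possible runs of $Y_p\cap J$ for all $p\ne q$, including $p=0$, each carrying its label $p$. Weight every run by its probability. Each of the two families covers period $t$ with total weight $1-y_{qt}$.

We construct a common refinement by sweeping through $J$. At period $t$ we maintain nonnegative numbers $\Gamma(G,H)$, for those $G\in\mathcal G$ and $H\in\mathcal H$ that contain $t$. Their row and column sums are the weights of the runs. In the first period, any such matrix will do, and we regard its entries as added in that period.

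To pass from $t$ to $t+1$, discard the entries for which $G$ or $H$ ends at $t$. Then add nonnegative amounts to restore the row and column sums. This is possible because the row and column deficits are nonnegative and have equal totals. Record an amount added to $\Gamma(G,H)$ in period $t$ as $x(I,G,H)$, where $I$ is the part of $G\cap H$ from $t$ onward. By construction,

$$\sum_{I,H}x(I,G,H)1_I=\operatorname{weight}(G)\,1_G,\qquad \sum_{I,G}x(I,G,H)1_I=\operatorname{weight}(H)\,1_H.\tag{6}$$

The amount discarded between $t$ and $t+1$ is at most $\sigma_t$. The amount present in the last period is at most $1-\alpha_q$. So the total $\mu$ of all the $x(I,G,H)$ is at most $1/3+1-\alpha_q<1$.

Add each $x(I,G,H)$ to the weight of layout $(q,I,p)$, where $p$ is the label of $H$. Give the remaining weight $1-\mu$ to $(q,\emptyset,0)$. Property (a) follows from (6). The pieces of $q$ have total weight one, and those of any other product have total weight at most $\mu$. This gives (b).

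For $p\ne q$, property (c) follows by applying S1 to each $H$ in (6) and then using subadditivity. For $q$, apply the same argument to $\mathcal G$ and the submodular function $\psi(A)=\phi(J\setminus A)-\phi(J)$. We obtain

$$\sum x(I,G,H)\,\psi(I)\ge E\,\psi(J\setminus Y_q).$$

Adding $\phi(J)$ to both sides gives (c). ∎

### 2.2 Segments

For each product $p$, group the phases from left to right into maximal intervals in which the pieces of $p$ have total weight at most one. Lemma 1(b) makes this possible. We call these intervals the **segments** of $p$.

Two consecutive segments have total weight greater than one. The pieces of all products in one phase have total weight at most two. So the number $K$ of segments, over all products, satisfies

$$K\le P+4N.\tag{7}$$

Fix a product and one of its segments $S=(a,b]$, and drop the subscript $p$. For a nonnegative vector $x$ on $S$, define

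$$\nu(x)=\min_{a\le t\le b}\big\{x(a,t]+d(t,b]\big\}.$$

Production $x$ and opening stock $s_a$ give nonnegative stock throughout the segment exactly when $s_a+\nu(x)\ge d(S)$.

For $A\subseteq S$, let $r(A)=\nu(1_A)$. By König's theorem, $r(A)$ is the largest number of periods in $A$ that can be matched to distinct demands in $S$ falling no earlier. Thus $r$ is the rank function of a transversal matroid.

The next lemma distributes the production among the pieces.

**Lemma 2.** *Let $A_k$ be the pieces of the product in $S$ that have positive weights $\lambda_k$. We can compute vectors $x^k$ with $0\le x^k\le1_{A_k}$ such that*

$$\sum_k\lambda_kx^k=w\ \text{ on }S,\qquad s_a+\sum_k\lambda_k\nu(x^k)\ge d(S).$$

**Proof.** In each outcome, choose a maximal independent subset $O$ of $W\cap S$. Since the outcome is feasible, its stock at $a$ plus $|O|$ is at least $d(S)$. Therefore the vector $o=E\,1_O$ satisfies $o\le w$ and $s_a+o(S)\ge d(S)$.

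For every $B\subseteq S$, subadditivity and Lemma 1(c) give

$$o(B)\le E\,r(B\cap Y)\le\sum_{\text{phases }J\subseteq S}E\,r(B\cap Y\cap J)\le\sum_k\lambda_k\,r(B\cap A_k).$$

By S2, $o=\sum_k\lambda_ko^k$ for vectors $o^k\ge0$ with $o^k(B)\le r(B\cap A_k)$ for all $B$. Taking singletons for $B$ shows that $o^k\le1_{A_k}$. Taking $B=(t,b]$ shows that $o^k(t,b]\le d(t,b]$, and hence $\nu(o^k)\ge o^k(S)$.

On $S$ we have $o\le w\le y=\sum_k\lambda_k1_{A_k}$. So we can increase the $o^k$, one coordinate at a time, to vectors $x^k\le1_{A_k}$ with $\sum_k\lambda_kx^k=w$. Since $\nu$ is nondecreasing, $\sum_k\lambda_k\nu(x^k)\ge o(S)$. This proves existence.

Finally, $\nu$ is a minimum of at most $T+1$ affine functions. The required conditions therefore form a linear program of polynomial size. ∎

### 2.3 Choosing Few Layouts

**Proposition 1.** *We can compute $(w',y')\ge0$ that satisfies (1), (2) and (4) and has operating cost at most that of $(w,y)$. We can also partition the horizon, separately for each product, into intervals called **windows**, with at most $1085Z$ windows in all. On each window $(v,u]$ of product $p$, the level $y'_{pt}$ is a constant $\theta$, and the stock satisfies*

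$$s'_{pt}\ge(1-\theta)\,d_p(t,u]\qquad\text{for }v\le t\le u.\tag{8}$$

**Proof.** Keep the layouts of positive weight and the vectors $x^k$, and choose new layout weights $\lambda'\ge0$. We require the weights in each phase to sum to one. For each segment $S=(a,b]$ of each product, we also require

$$\sum_k\lambda'_k\le1,\qquad \sum_k\lambda'_kx^k(S)=w(S),\qquad s_a+\sum_k\lambda'_k\nu(x^k)\ge d(S).\tag{9}$$

On that segment, set $y'=\sum_k\lambda'_k1_{A_k}$ and $w'=\sum_k\lambda'_kx^k$. The operating cost of $(w',y')$ is affine in $\lambda'$. The original weights are feasible and give $(w,y)$. Choose a basic solution of minimum operating cost. It gives positive weight to at most $N+3K$ layouts.

Constraint (2) is immediate. Constraint (4) holds because each layout partitions its phase. By the equation in (9), the stock at the end of every segment is unchanged.

Cut each segment at the endpoints of the runs of its pieces of positive weight, and call the resulting intervals windows. Each of these pieces either contains or misses each window. A layout causes at most six cuts, two for its inner piece and four for its outer piece. By (7), the number of windows is at most

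$$K+6(N+3K)\le82N+19P\le1085Z.$$

Let $(v,u]$ be a window in $S$, and let $v\le t\le u$. The last inequality in (9) gives

$$s'_t\ge d(t,b]-\sum_k\lambda'_k\big(\nu(x^k)-x^k(a,t]\big).$$

By the definition of $\nu$, the expression in parentheses is always at most $d(t,b]$. If $A_k$ misses the window, then $x^k(a,t]=x^k(a,u]$, so the expression is at most $d(u,b]$. The pieces that contain the window have total weight $\theta$, and the others have total weight at most $1-\theta$. Therefore

$$s'_t\ge d(t,b]-\theta\,d(t,b]-(1-\theta)\,d(u,b]=(1-\theta)\,d(t,u].$$

This proves (8), and with it (1). ∎

## 3. Dividing the Machine Time

### 3.1 Spans

Condition (8) lets us replace all the demand constraints in a window by at most three equations. Define the **rate** $\pi_{pt}=w'_{pt}/y'_{pt}\in[0,1]$, with $\pi_{pt}=0$ if $y'_{pt}=0$.

For a window $(v,u]$ of product $p$, let $m$ be the least integer $m\ge0$ with $w'_p(0,m]\ge d_p(0,u]$. Then $m\le u$. Divide the window into its periods before $m$, equal to $m$, and after $m$. We call the nonempty parts **spans**. The total number $n$ of spans is at most $3255Z$.

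**Lemma 3.** *Suppose $0\le w''_p\le\pi_p$, and $w''_p$ has the same total as $w'_p$ on every span of $p$. Then $w''_p$ satisfies (1).*

**Proof.** Drop $p$. The two cumulative productions agree at both ends of every span. In particular, $s''_T=0$. Let $t$ lie in a window $(v,u]$ with level $\theta$. If $\theta=0$, both vectors vanish on the window and $s''_t=s'_t\ge0$. So assume $\theta>0$.

If $t\ge m$, let $t_0=\max\{m,v\}$. Then $w''(0,t]\ge w''(0,t_0]=w'(0,t_0]\ge d(0,u]$, so $s''_t\ge0$.

If $t<m$, the span containing $t$ ends at $m-1$. By the choice of $m$ and by (8),

$$w'(t,m-1]\le d(0,u]-w'(0,t]=d(t,u]-s'_t\le\theta\,d(t,u].$$

Since $w''\le w'/\theta$ on the window,

$$s''_t=s'_t+w'(t,m-1]-w''(t,m-1]\ \ge\ s'_t-\frac{1-\theta}{\theta}\,w'(t,m-1]\ \ge\ s'_t-(1-\theta)\,d(t,u]\ \ge\ 0 .\qquad∎$$

### 3.2 Cells

We regard each span as an **agent** $j\in\{1,\dots,n\}$. If the span is an interval $V_j$ of product $p$, the agent has level $\theta_j$, rate $\pi_{jt}=\pi_{pt}$, and cost per unit of setup

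$$\kappa_{jt}=f_{pt}+\pi_{pt}\Big(g_{pt}+\sum_{t'\ge t}h_{pt'}\Big).$$

Agent $0$ represents idle time. Its interval is the whole horizon, and its rate and cost are zero.

Partition the horizon into intervals called **cells**, so that every span is a union of cells. A cell is **long** if it has at least two periods. For $C\subseteq V_j$, let $\eta_{jC}\ge0$ be the share of cell $C$ given to agent $j$. Consider the linear program

$$\textbf{(D)}\qquad\text{Minimize }\sum_{j,C}\kappa_j(C)\,\eta_{jC}$$

subject to

$$\sum_j\eta_{jC}=1\qquad\text{for every cell }C,\tag{10}$$

$$\sum_C\pi_j(C)\,\eta_{jC}=\theta_j\,\pi_j(V_j)\qquad\text{for }j=1,\dots,n.\tag{11}$$

Given a solution, set $y''_{pt}=\eta_{jC}$ and $w''_{pt}=\pi_{pt}y''_{pt}$, where $C$ is the cell containing $t$ and $j$ is the span of $p$ containing $t$. By Lemma 3, $(w'',y'')$ satisfies (1), (2) and (4). Its operating cost is the objective of (D) plus a constant. The solution $\eta_{jC}=\theta_j$, with the rest of each cell idle, gives $(w',y')$.

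We will refine the cells until each long cell belongs to one agent. The tool is the following version of the Stromquist–Woodall theorem, which allows signed functions. Appendix 1 gives a proof. A **cut point** of a finite union of subintervals of a real interval is an interior point at which its indicator changes value. We ignore sets of measure zero.

**Lemma 4.** *Let $\phi_1,\phi_2,\phi_3$ be integrable on a bounded real interval $C$, and let $0\le\beta\le1$. Some $A\subseteq C$ with at most five cut points satisfies $\int_A\phi_i=\beta\int_C\phi_i$ for $i=1,2,3$.*

**Proposition 2.** *In polynomial time, we can find a partition into at most $51n$ cells and a solution of (D) that gives each long cell entirely to one agent. Its operating cost is at most that of $(w',y')$.*

**Proof.** Start by cutting the horizon after the last period of every span. This gives at most $n$ cells. Find a basic optimal solution of (D). Now, and after every later solve, delete the variables that equal zero.

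Let the **excess** $e(C)$ be one less than the number of agents with a positive share of $C$. The program has one row for each cell and $n$ other rows. Hence initially $\sum_Ce(C)\le n$.

*Splitting a cell.* Suppose agents $i$ and $j$ both have positive shares of a long cell $C$. Identify period $t$ with the real interval from $t-1$ to $t$, so that rates and costs become step functions. Apply Lemma 4 to $\pi_i$, $\pi_j$ and $\kappa_i-\kappa_j$, with

$$\beta=\frac{\eta_{iC}}{\eta_{iC}+\eta_{jC}}.$$

Give the combined share $\eta_{iC}+\eta_{jC}$ to $i$ on $A$ and to $j$ on $C\setminus A$. Leave all other shares as they are. The three equations of Lemma 4 show that this preserves (11) and the objective.

Make each period with a cut point in its interior a cell of its own, and average the shares over that period. The rest of $C$ falls into at most six intervals of whole periods, each inside $A$ or outside $A$. These also become cells. Thus $C$ is replaced by at most eleven **children**. Only agents of $C$ occur in the children, and each long child omits $i$ or $j$.

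Retain only the variables that are positive in this solution, and find a new basic optimal solution. The objective does not increase, and neither does the excess of any other cell. Let $e$ be the excess of $C$ before the split. Then

$$e(C')\le e-1\ \text{ for each long child }C',\qquad \sum_{\text{children }C'}e(C')\le e+1.\tag{12}$$

The first inequality holds because an agent is omitted. For the second, the columns of the positive variables in the children are linearly independent. Their nonzero entries lie in the children's rows (10) and in at most $e+1$ rows (11).

*Counting the splits.* Define the increasing function $\gamma$ by $\gamma(0)=0$, $\gamma(1)=1$, and $\gamma(e)=5e-6$ for $e\ge2$. We claim that each split lowers $\sum_{C\text{ long}}\gamma(e(C))$ by at least one. For $e=1$, this follows from the first part of (12). For $e\ge2$, we bound the sum of $\gamma$ over the long children.

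- If none of them has excess two or more, the sum is at most $e+1\le5e-7$.
- If exactly one does, with excess $e_1\le e-1$, the sum is at most $5e_1-6+(e+1-e_1)\le5e-9$.
- If at least two do, the sum is at most $5(e+1)-12=5e-7$.

This proves the claim. The sum over all long cells is initially at most $5n$, so there are at most $5n$ splits. Each adds at most ten cells, which leaves at most $51n$ cells.

*Running time.* To find $A$, enumerate the $O(T^5)$ choices of periods containing its cut points, and whether $A$ contains the start of $C$. For each choice, the three equations are linear in the cut points, so we solve a linear program. Every coefficient of (D) is a sum of the fixed data $\pi$ or $\kappa$ over whole periods. The sizes of the numbers therefore stay polynomial throughout. ∎

## 4. Obtaining a Schedule

**Proof of Theorem 1.** Let $(w'',y'')$ come from Proposition 2. It lies in the polytope of nonnegative vectors $(w,y)$ satisfying (1), (2) and (4).

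This polytope is integral, because it describes a network flow. Each period $t$ supplies one unit. It sends $w_{pt}$ to a node $(p,t)$ with demand $d_{pt}$, and this node passes its stock on to $(p,t+1)$. Period $t$ sends the amounts $y_{pt}-w_{pt}$, and its idle amount, along parallel arcs to a common sink.

On each long cell, $y''$ is constant and takes values in $\{0,1\}$. Fixing $y=y''$ on all long cells thus defines a face of the polytope that contains $(w'',y'')$. Let $(\hat w,\hat y)$ be a vertex of this face with minimum operating cost. It is integral, and it costs no more than $(w'',y'')$. Hence it costs no more than $(w,y)$.

Set $\hat z_{pt}=\max\{0,\hat y_{pt}-\hat y_{p,t-1}\}$. This gives a schedule. Its setup is constant on every cell, and at most one product is set up at a time. So it has at most one changeover per cell, and the number of changeovers is at most

$$51n\le51\cdot3255\,Z<170{,}000\,Z.$$

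Every step takes polynomial time. ∎

## 5. Limits of the Result

The ratio $\rho$ cannot be removed from Corollary 1. When changeover costs differ between products, multi-item inequalities can gain an unbounded factor.

**Proposition 3.** *For every integer $L\ge1$, there is an instance with two products, $T=2L$ periods, time invariant nonnegative costs, and changeover costs $1$ and $L$, for which $v(IP)/v(R)\ge\sqrt L/3$.*

**Proof.** Let $g=f=0$. Product 1 has a demand in every even period, holding cost $1$ and changeover cost $1$. Product 2 has a demand in each of the last $L$ periods, holding cost $0$ and changeover cost $L$.

For product 1, average the two plans that produce in the odd periods and in the even periods. For product 2, average the two plans that produce in the first half and in the second half. This gives a point of $R$ with cost $L+L/2+L=5L/2$.

Every schedule must produce in every period. Suppose product 2 has $k$ runs, with lengths $l_1,\dots,l_k$ that sum to $L$. During a run $(t,t+l]$, product 1 is supplied from stock. Its stocks at times $t,\dots,t+l-1$ therefore sum to at least

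$$\sum_{i=1}^l\lfloor i/2\rfloor\ge(l^2-1)/4 .$$

By convexity and the arithmetic-geometric mean inequality, the cost is at least

$$kL+\sum_{i=1}^k\frac{l_i^2-1}{4}\ \ge\ k\Big(L-\frac14\Big)+\frac{L^2}{4k}\ \ge\ L\sqrt{L-\tfrac14}.$$

The ratio is at least $\tfrac25\sqrt{L-1/4}\ge\sqrt L/3$. ∎

The next proposition, proved in Appendix 2, applies to all polynomial time algorithms.

**Proposition 4.** *Suppose $\mathrm P\ne \mathrm{NP}$. For CSP with nonnegative costs, where setup costs may depend on the product and the period, the following statements hold.*

*(i) If the changeover cost depends only on the period, no finite approximation ratio is possible.*

*(ii) If it depends only on the product, no constant ratio is possible.*

*(iii) If it is common, the ratio $1+\varepsilon$ is impossible for some fixed $\varepsilon>0$.*

With a common changeover cost, the problem therefore has a constant factor algorithm but no polynomial time approximation scheme, unless P = NP.

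## 6. Further research

Our constant is far larger than the gaps seen in computation, and we do not know the best constant in Theorem 1. The proof also uses the full single item convex hull. It would be useful to know whether the partition and skip inequalities of Magnanti and Sastry already guarantee a constant gap.

The reduction for Proposition 4(ii) uses setup costs that vary over time. We leave open whether a constant factor algorithm exists when all costs are time invariant and the changeover costs depend on the product. Proposition 3 shows that such a guarantee cannot be proved against the single item bound. This is a natural setting in which to look for multi-item facets.

## Appendix 1

We prove Lemma 4 by the halving argument of Stromquist and Woodall. The theorem of Hobby and Rice (1965) states that for any $k$ integrable functions on an interval, some function with values $\pm1$ and at most $k$ sign changes is orthogonal to all of them.

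Let $\mathcal B$ be the set of values $\beta$ for which the lemma holds. Clearly $1\in\mathcal B$. Taking complements shows that $\beta\in\mathcal B$ implies $1-\beta\in\mathcal B$.

Suppose $A$ works for $\beta$. Apply the Hobby–Rice theorem to the three functions $\phi_i1_A$. The signs divide $A$ into two sets, each carrying half of every integral over $A$. A cut point of $A$ is a cut point of exactly one of these sets, and a sign change inside $A$ is a cut point of both. Together they have at most $5+2\cdot3=11$ cut points. One of them therefore has at most five, and so $\beta/2\in\mathcal B$.

It follows that $\mathcal B$ contains every dyadic rational in $[0,1]$. A set with at most five cut points is described by five ordered, possibly equal, points in the closure of $C$, and by whether it contains the first subinterval. The integrals are continuous on this compact parameter space, so $\mathcal B$ is closed. Hence $\mathcal B=[0,1]$. ∎

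## Appendix 2

We prove Proposition 4. Throughout, $g=h=0$, and a product with total demand $k$ has one unit due in each of the last $k$ periods. Producing it in any $k$ distinct periods then satisfies (1).

**Part (i).** The 3-Partition problem gives $3m$ integers strictly between $B/4$ and $B/2$, with sum $mB$. It asks whether they can be divided into $m$ groups of sum $B$, and it is strongly NP-complete (Garey and Johnson 1979).

Divide a horizon of $mB$ periods into blocks with the given lengths. Let the changeover cost be zero in the first period of each block and one elsewhere, and let $f=0$. Take $m$ products, each with total demand $B$. Every period must be used. A schedule of cost zero therefore exists exactly when the blocks can be divided into $m$ groups of total length $B$. An algorithm with a finite ratio would decide this question.

**Parts (ii) and (iii).** Consider a set cover instance on a ground set $E$, with sets of size at most a constant $B$. Add all nonempty subsets of the given sets. This does not change the minimum size $\tau$ of a cover, and some minimum cover is now a partition. Let $\delta_i$ be the number of sets containing element $i$.

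For each set $A$, create a block with one period $(A,i)$ for each $i\in A$, followed by a separating period. There are two kinds of products.

- A special product has total demand $|E|$, and zero setup cost in all periods $(A,i)$.
- For each element $i$ with $\delta_i\ge2$, product $i$ has total demand $\delta_i-1$, and zero setup cost in the periods $(A,i)$ of that element.

All other setup costs equal a number $M$. Changeover costs will be at most one. For a target ratio $\alpha$ we take $M>\alpha T$, so that an $\alpha$-approximate schedule pays no setup cost.

In a schedule that pays no setup cost, every block period is used for production. The special product receives exactly one period of each element, so the blocks in which it appears form a cover. It needs at least one changeover in each of these blocks. Product $i$ has exactly $\delta_i-1$ runs. Conversely, a partition into $\tau$ sets gives such a schedule in which the special product has exactly $\tau$ runs.

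For (ii), give the special product changeover cost one and the other products changeover cost zero. The optimal cost is $\tau$, and an $\alpha$-approximate schedule yields a cover of size at most $\alpha\tau$. Trevisan (2001) proved that set cover with sets of size at most $B$ is NP-hard to approximate within $\ln B-O(\ln\ln B)$. Choosing $B$ large rules out any given constant $\alpha$.

For (iii), let every changeover cost be one. Start from vertex cover in cubic graphs, which is NP-hard to approximate within some constant greater than one (Alimonti and Kann 2000). The elements are the edges, and the given sets are the stars of the vertices. Then $\delta_i\le8$ and $|E|\le3\tau$. The optimal cost is $\tau+\Delta$, where $\Delta=\sum_i(\delta_i-1)\le21\tau$. A $(1+\varepsilon)$-approximate schedule yields a vertex cover of size at most

$$(1+\varepsilon)(\tau+\Delta)-\Delta\le(1+22\varepsilon)\tau .$$

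For sufficiently small $\varepsilon$, this implies P = NP. ∎
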